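# The Cost of Restoring Concavity: Worst-Case Rates for Projective Learning under Uniform Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the separable, projective approximation routine (SPAR) learns a concave, piecewise linear function, and how its accuracy depends on the frequency of projections. The function has $M$ slopes. We make $K$ independent, bounded slope observations at uniformly chosen points, and restore concavity once every $m$ observations. With the best deterministic stepsizes that do not overshoot in the mean, the worst-case mean squared error of the last iterate has exact order $\min\{M/K,\ K^{-1/2},\ (mK)^{-1/3}\}$. The original method ($m=1$) therefore has a rate independent of $M$ when stepsizes above one are allowed, but for large $M$ it misses the optimal rate $K^{-2/3}$. We trace the loss to a bias that accumulates over the projections. A variant that carries the projection residual forward keeps a concave model at every step and attains the optimal rate.

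## 1 Introduction

We study the problem of learning a concave function $\bar f:[0,M]\to\mathbb R$ that is linear between consecutive integers. After scaling, its slopes $\bar v_s=\bar f(s)-\bar f(s-1)$ form an element of

$$V=\{v\in\mathbb R^M:\ 1\ge v_1\ge\dots\ge v_M\ge-1\}.$$

The data are $K$ independent copies of a pair $(s,\eta)$ such that

$$s\text{ is uniform on }\{1,\dots,M\},\qquad |\eta|\le1,\qquad \mathbb E\{\eta\mid s\}=\bar v_s.\tag{1}$$

We call the law of this pair an *instance*. An estimate $v$ is judged by $\mathbb E\|v-\bar v\|^2$, where throughout

$$\langle u,v\rangle=\frac1M\sum_{s=1}^Mu_sv_s,\qquad\|v\|^2=\langle v,v\rangle .$$

This error measures the quality of decisions. Suppose the resource has price $\pi$, and we buy every unit $s$ with $v_s>\pi$. We lose $|\bar v_s-\pi|$ on unit $s$ when $\pi$ lies between $v_s$ and $\bar v_s$. The lost profit, integrated over $\pi$, is therefore $\frac M2\|v-\bar v\|^2$ (compare Schervish (1989)).

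**Example 1.1** A newsvendor buys at price 1 and sells at price 2 against an integer demand $D$. The marginal profit of unit $s$ is $\eta=1$ if $D\ge s$, and $\eta=-1$ otherwise. Every $\bar v\in V$ arises in this way, with $\mathbb P\{D\ge s\}=(1+\bar v_s)/2$. We speak of a *newsvendor instance* when, in addition, all $|\bar v_s|\le1/2$. Our lower bounds use only these instances.

Powell, Ruszczyński & Topaloglu (2002) proposed SPAR for this problem, as the basic component of separable approximations in stochastic programming. The method moves the observed slope towards $\eta$ and then projects onto $V$, so the model is concave after every observation. They proved almost sure convergence, and found experimentally that the projection speeds up learning by passing each observation on to neighboring slopes. Godfrey & Powell (2001) and Topaloglu & Powell (2003) give other ways of restoring concavity. Kunnumkal & Topaloglu (2008) and Jiang & Powell (2015) prove convergence of related methods in dynamic programming.

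We ask how much the projection gains, and whether anything is lost by applying it so often. Existing results leave a wide gap. The standard analysis of projected stochastic gradient methods (Nemirovski, Juditsky, Lan & Shapiro (2009)) gives the error $O(M/K)$, which can also be had by estimating each slope separately. Isotonic regression projects once, at the end, and has the optimal rate $K^{-2/3}$ (see Zhang (2002)). Methods with few projections have been designed to save computation (Mahdavi, Yang, Jin, Zhu & Yi (2012)), whereas our concern is accuracy.

The closest work we know is that of Kotłowski, Koolen & Malek (2016). They show that projected gradient descent on monotone vectors has linear regret when an adversary presents the points in order. They also show that exponential weighting over a net is optimal up to logarithms. Their counterexample does not apply to random sampling. Dai, Song, Barber & Raskutti (2020) show that a single isotonic projection can have a bias comparable to its whole error, up to logarithms, when the signal is not smooth. We follow such a bias through many projections.

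Our main result concerns SPAR with one projection per batch of $m$ observations. We allow every deterministic stepsize sequence for which the mean update does not overshoot $\bar v$. For the best such sequence, the worst-case error of the last iterate lies between two absolute multiples of

$$\rho=\min\Big\{\frac MK,\ \frac1{K^{1/2}},\ \frac1{(mK)^{1/3}}\Big\}.\tag{2}$$

If $M\ge\sqrt K$ and $P=K/m$ is the number of projections, then

$$\rho=K^{-2/3}\,\min\{P,\sqrt K\}^{1/3}.$$

Thus $P$ equally spaced projections multiply the optimal error by $P^{1/3}$, until the loss saturates at $P=\sqrt K$. For the original method, the projection improves the worst-case order $M/K$ exactly when $M\gg\sqrt K$. A single projection already does so when $M\gg K^{1/3}$. All our results assume the uniform sampling in (1), and we make no claim about sampling at the maximizer of the current model.

Section 2 defines the algorithm and proves the upper bound. Section 3 shows how repeated projections bias the estimate of slopes that form a staircase. Section 4 derives the matching lower bound, and shows that with harmonic stepsizes the bias survives averaging of the iterates. Section 5 removes the loss by retaining the projection residuals.

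## 2 Learning with Periodic Projections

Let $K=mP$. We write $\Pi_V$ for the orthogonal projection onto $V$ and $e_s$ for the $s$-th coordinate vector. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

**SPAR with batches of size $m$**

**Step 0** Fix $v^1\in V$ and stepsizes $\gamma_1,\dots,\gamma_P\in[0,1]$. Put $g_k=\gamma_k/m$ and start with $k=1$.

**Step 1** Draw $m$ new observations $(s^i,\eta^i)$, $i=1,\dots,m$.

**Step 2** Form
$$z^k=v^k+Mg_k\sum_{i=1}^m(\eta^i-v^k_{s^i})\,e_{s^i}.$$

**Step 3** Put $v^{k+1}=\Pi_V(z^k)$. If $k<P$, repeat from Step 1 with $k+1$ in place of $k$.

For $m=1$ this is the original method with stepsizes $\alpha_k=M\gamma_k$. The original range $\alpha_k\in(0,1]$ is contained in our range $[0,M]$.

Let $\mathbb E_k$ and $\mathbb P_k$ denote conditioning on the batches before the $k$-th. We split the update into its mean and its noise:

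$$z^k=u^k+w^k,\qquad u^k=(1-\gamma_k)v^k+\gamma_k\bar v\in V,\qquad\mathbb E_kw^k=0 .$$

Every $f\in V$ is extended by $f_0=1$ and $f_{M+1}=-1$. The optimality conditions for the projection give unique multipliers $J^k_0,\dots,J^k_M\ge0$ with

$$v^{k+1}_s-z^k_s=M(J^k_s-J^k_{s-1}),\qquad J^k_r\,(v^{k+1}_r-v^{k+1}_{r+1})=0 .\tag{3}$$

One may think of $J^k_r$ as the mass that the projection moves from site $r+1$ to site $r$. Summation by parts gives, for $f\in V$,

$$N_k(f):=\langle v^{k+1}-z^k,\ f-v^{k+1}\rangle=\sum_{r=0}^MJ^k_r\,(f_r-f_{r+1})\ge0 .\tag{4}$$

The effect of the noise in one batch is measured by

$$q(\gamma)=\min\{Mmg^2,\ mg^{3/2},\ (mg^2)^{2/3}\},\qquad g=\gamma/m .\tag{5}$$

We write $q_k=q(\gamma_k)$, and note that $Pq(1/P)=\rho$.

**Lemma 2.1** *Let $(s^i,\eta^i)$, $i=1,\dots,m$, be independent observations satisfying (1). Let $f^i\in V$ depend only on the observations before the $i$-th, and put*
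$$\zeta=\frac1m\sum_{i=1}^m\big[M(\eta^i-f^i_{s^i})e_{s^i}-(\bar v-f^i)\big].$$
*There is an absolute constant $C_*$ such that, for all fixed $u\in V$ and $\gamma\in[0,1]$,*
$$\mathbb E\max_{f\in V}\big\{2\gamma\langle\zeta,f-u\rangle-\|f-u\|^2\big\}\le C_*\,q(\gamma).$$

**Proof.** We may assume $\gamma>0$. The maximum is at most $\gamma^2\|\zeta\|^2$, and orthogonality of martingale differences gives $\mathbb E\|\zeta\|^2\le4M/m$. This yields the first entry of (5). We obtain the other two in three stages.

*Stage 1.* Let $W_r=M^{-1}\sum_{s\le r}\zeta_s$ for $r=0,\dots,M$. For $\theta>0$ define

$$\hat W_r=\max_{r'}\{W_{r'}-\theta|r-r'|/M\},\qquad D_r=\hat W_r-W_r\ge0,\qquad\hat\zeta_s=M(\hat W_s-\hat W_{s-1}).$$

Then $|\hat\zeta_s|\le\theta$. Between consecutive points of contact with $W$, the sequence $\hat W$ is the maximum of a decreasing and an increasing linear function. It increases before the first contact and decreases after the last. Since $W\le\hat W$, the total variation of $\hat W$ is at most that of $W$, which is at most 4. Hence $\|\hat\zeta\|^2\le\min\{\theta^2,4\theta\}$.

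Summation by parts gives

$$\langle\zeta,f-u\rangle=\langle\hat\zeta,f-u\rangle+\sum_{r=0}^MD_r\big[(u_r-u_{r+1})-(f_r-f_{r+1})\big].$$

The differences of $f$ are nonnegative. Those of $u$ are nonnegative and add up to 2. The expectation in the lemma is therefore at most

$$\gamma^2\min\{\theta^2,4\theta\}+4\gamma\max_r\mathbb ED_r .\tag{6}$$

*Stage 2.* Fix $r$, and let $Z(x)$ be the maximum of $|W_{r'}-W_r|$ over $|r'-r|\le Mx$. We claim that

$$\mathbb EZ(x)\le Cx,\qquad\mathbb EZ(x)^4\le C\Big(\frac{x^2}{m^2}+\frac x{m^3}\Big).\tag{7}$$

The first bound follows from $\mathbb E|\zeta_s|\le4$. For the second, it suffices to treat $r'\ge r$ and to replace $\eta^i-f^i_{s^i}$ by its positive or its negative part, with the corresponding centering. Then $W$ is a difference of two nondecreasing sequences, the second of which has increments at most $2/M$.

Say that an interval of $My$ sites has length $y$. The increment of $W$ over it is a sum of $m$ martingale differences $X_i$. Their conditional variances are at most $4y/m^2$, and $\mathbb EX_i^4\le Cy/m^4$. Rosenthal's inequality (Hall & Heyde (1980), Theorem 2.12) states that

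$$\mathbb E\Big(\sum X_i\Big)^4\le C\,\mathbb E\Big(\sum\mathbb E\{X_i^2\mid\text{past}\}\Big)^2+C\sum\mathbb EX_i^4 .$$

So the increment has fourth moment at most $C(y^2/m^2+y/m^3)$. By monotonicity, the absolute increment over an initial part of the interval exceeds the absolute increment over the whole by at most $2y$. This proves (7) for $x\le1/m$.

For $x>1/m$, bisect the interval repeatedly until the pieces are single sites or have length at most $1/m$. At a level whose pieces have length of order $y$, the largest absolute increment has $L^4$ norm at most $C((x/y)\,y^2/m^2)^{1/4}$. These bounds decrease geometrically and add up to $C\sqrt{x/m}$. This also dominates the remaining error $2/m$, and (7) follows.

*Stage 3.* For every $x_0>0$,

$$D_r\le Z(x_0)+\sum_{i\ge1}\big(Z(2^ix_0)-\theta2^{i-1}x_0\big)_+ .$$

Using $(Z-a)_+\le Z^4/a^3$ and (7), we obtain

$$\mathbb ED_r\le\mathbb EZ(x_0)+\frac C{\theta^3m^2x_0}+\frac C{\theta^3m^3x_0^2}.$$

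Take $x_0=1/(m\theta^2)$ if $\theta\le1$, and $x_0=1/(m\theta)$ otherwise. In both cases (7) gives $\mathbb ED_r\le C/(m\theta)$, an analogue of the queueing bound of Kingman (1962). The choices $\theta=(m\gamma)^{-1/2}$ and $\theta=(m\gamma)^{-1/3}$ in (6) now give the second and third entries of (5). □

For $f\in V$, the definition of $N_k$ gives the identity

$$\|v^{k+1}-f\|^2+2N_k(f)=\|u^k-f\|^2+2\langle w^k,u^k-f\rangle+\big[2\langle w^k,v^{k+1}-u^k\rangle-\|v^{k+1}-u^k\|^2\big].$$

Lemma 2.1 applies conditionally to the bracket. Hence, whenever $f\in V$ is determined before batch $k$,

$$\mathbb E_k\big\{\|v^{k+1}-f\|^2+2N_k(f)\big\}\le\|u^k-f\|^2+C_*q_k .\tag{8}$$

**Theorem 2.2** *Assume (1), and let $\gamma_k=1/k$. Then $\mathbb E\|v^{P+1}-\bar v\|^2\le C_*\rho$.*

**Proof.** Write $r_k=\mathbb E\|v^k-\bar v\|^2$. Inequality (8) with $f=\bar v$ gives

$$r_{k+1}\le(1-\gamma_k)^2r_k+C_*q_k .\tag{9}$$

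Thus $k^2r_{k+1}\le(k-1)^2r_k+C_*k^2q(1/k)$. Since $k^2q(1/k)$ is nondecreasing, summation gives $r_{P+1}\le C_*Pq(1/P)=C_*\rho$. □

If $m=1$, $K\ge3$ and $M\le K/\log K$, the same order is attained within the original range $\alpha_k\le1$. Use $\gamma_k=1/M$ for the first $\lfloor K/2\rfloor$ observations. By (9), the error is then at most $C(e^{-K/M}+M^{-1/2})$. Continue with the stepsizes $1/(M+1),1/(M+2),\dots$. The same summation bounds the final error by

$$C(M/K)^2(e^{-K/M}+M^{-1/2})+C\rho\le C\rho .$$

## 3 Staircase Slopes

The projection always moves mass to the left, and it moves more mass where the estimate is nearly constant. If $\bar v$ is a staircase, more mass travels along each stair than across the drops between stairs. The estimate must then tilt on every stair. This section makes the argument quantitative.

Let $L_s=1/2-s/M$. Fix a multiple $n\le M$ of 8 and put $h=n/M$. Divide the first $n\lfloor M/n\rfloor$ sites into blocks of $n$ consecutive sites. The *staircase of width $h$* is the newsvendor instance in which $\bar v$ equals the average of $L$ on each block, and equals $L$ on the remaining sites.

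Put $\varphi=L-\bar v$. On each block $\varphi$ is decreasing with sum zero, and elsewhere it vanishes. Therefore

$$\|\varphi\|\le h,\qquad\langle\varphi,\bar v\rangle=0,\qquad\langle\varphi,v\rangle\ge0\quad\text{for all }v\in V.\tag{10}$$

We measure the tilt by $y_k=\langle\varphi,\mathbb Ev^k-\bar v\rangle\ge0$.

Consider a window of iterations $k_0\le k\le k_1$, and define

$$S=\sum_{k=k_0}^{k_1}q_k,\qquad t=\sum_{k=k_0+1}^{k_1}\gamma_k,\qquad\Phi=\sum_{k=k_0}^{k_1}\frac1M\sum_{r=0}^M\mathbb EJ^k_r .$$

Throughout this section we assume, for some number $C_0$, that

$$t\le\tfrac14,\qquad M^2S\ge1,\qquad\mathbb E\|u^k-\bar v\|^2\le C_0S\quad(k_0\le k\le k_1).\tag{11}$$

Summing (8) with $f=\bar v$ over the window gives $2\sum_k\mathbb EN_k(\bar v)\le(C_0+C_*)S$. By (4), we also have $\sum_k\mathbb EN_k(L)\ge\Phi$ and

$$y_{k+1}=(1-\gamma_k)y_k+\mathbb EN_k(L)-\mathbb EN_k(\bar v).$$

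The products $\prod_{j=k+1}^{k_1}(1-\gamma_j)$ lie in $[3/4,1]$ for $k\ge k_0$. Hence $y_{k_1+1}\ge\frac34\Phi-\frac12(C_0+C_*)S$. With $Q=C_0+C_*+2$, we conclude that

$$\Phi\ge QS\quad\Longrightarrow\quad y_{k_1+1}\ge S.\tag{12}$$

To bound $\Phi$ from below we use, for integers $1\le p\le r\le M-p$, the linear functional

$$G_{r,p}(f)=\frac1M\Big(\sum_{r-p<s\le r}f_s-\sum_{r<s\le r+p}f_s\Big).$$

It is nonnegative on $V$, and (3) gives

$$G_{r,p}(v^{k+1}-z^k)=2J^k_r-J^k_{r-p}-J^k_{r+p}\le2J^k_r .\tag{13}$$

Thus, when noise drives $G_{r,p}$ below zero, the projection has to move mass across $r$.

**Lemma 3.1** *Put $x=p/M$ and $\nu=2mx$. There is an absolute constant $c_0\in(0,1)$ such that, with $a_k(x)=c_0g_k\sqrt{\max\{2mx,1\}}$,*
$$\mathbb P_k\{G_{r,p}(w^k)\le-a_k(x)\}\ge c_0\min\{\nu,1\}.$$
*If $\nu\le1/4$, there is an event, determined by the first $k$ batches and of conditional probability between $\nu/16$ and $\nu$, on which $G_{r,p}(w^k)\le-g_k/2$.*

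**Proof.** We may assume $g_k>0$. Conditionally on the past, $X=G_{r,p}(w^k)$ equals $\sum_i(Y_i-\mathbb E_kY_i)$ with independent terms. Here $Y_i$ is $g_k(\eta^i-v^k_{s^i})$ if $s^i\in(r-p,r]$, the negative of this if $s^i\in(r,r+p]$, and zero otherwise.

If $v^k_r\ge0$, an observation $\eta^i=-1$ in the left half gives $Y_i\le-g_k$. If $v^k_r<0$, an observation $\eta^i=1$ in the right half does so. Hence $\mathbb P_k\{Y_i\le-g_k\}\ge x/4$.

Suppose $\nu\le1/4$. Take the event that exactly one observation falls in $(r-p,r+p]$, and that it has $Y_i\le-g_k$. Its probability lies between $(\nu/8)(1-\nu)$ and $\nu$. Since $m|\mathbb E_kY_1|\le2g_k\nu$, we have $X\le-g_k/2$ on this event.

Suppose $\nu>1/4$. The variance of $\eta$ given $s$ is at least $3/4$, so $\sigma^2=\mathbb E_kX^2\ge\frac34g_k^2\nu$. The terms are bounded by $4g_k$, so $\mathbb E_kX^4\le3\sigma^4+16g_k^2\sigma^2\le C\sigma^4$. Hölder's inequality gives $\mathbb E_kX_-=\frac12\mathbb E_k|X|\ge c\sigma$. The Paley–Zygmund inequality then gives $\mathbb P_k\{X\le-c\sigma\}\ge c$. □

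Given $B\ge1$, call an iteration of the window *narrow* if $g_k\le BS$, and *wide* otherwise. The three entries $q',q'',q'''$ of (5) satisfy

$$(q''')^3=(q')^2M^{-2}=(q'')^2g .\tag{14}$$

Since $q_k\le S$ and $M^{-2}\le S$, a narrow iteration has $(mg_k^2)^{2/3}\le BS$. A wide iteration has $q_k=mg_k^{3/2}$. Indeed, $q'\ge q''$ because $g_k\ge M^{-2}$, and $q'''<q''$ would imply $q_k=q'''>g_k>S$.

**Lemma 3.2** *Assume (11), and suppose that narrow iterations contribute at least half of $S$. There is $A\ge8$, depending only on $B$ and $C_0$, such that $h\ge A\sqrt S$ implies $y_{k_1+1}\ge S$.*

**Proof.** Let $T\ge1$ be a large number, to be chosen in terms of $C_0$.

*Stage 1.* We show that $u^k$ is nearly constant in the middle of a typical block. Call $r$ *central* if its position within its block lies in $(3n/8,5n/8]$. There are at least $M/8$ central sites.

Let $p\le n/8$, $x=p/M$ and $u\in V$. We have $G_{r,p}(u)\le x(u_{r-p+1}-u_{r+p})$. The sum of these quantities over the central sites of a block is at most $2px$ times the oscillation of $u$ on the middle half of the block. Comparing with the averages over the two outer quarters, we see that this oscillation is at most $(4/n)\sum_{\text{block}}|u_s-\bar v_s|$. Hence

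$$\frac1M\sum_{r\text{ central}}G_{r,p}(u)\le8x^2\,\frac{\|u-\bar v\|}h .$$

If $A\ge256T\sqrt{C_0}$, then (11) and Markov's inequality give, for every $k$ in the window,

$$\frac1M\sum_{r\text{ central}}\mathbb P\Big\{G_{r,p}(u^k)\le\frac{x^2}{2T}\Big\}\ge\frac1{16}.\tag{15}$$

Put $b=1/(TM^2)$. Call a narrow iteration *large* if $a_k(1/M)\ge b$, and *small* otherwise.

*Stage 2.* Consider a large iteration. Let $p$ be the greatest integer for which $x=p/M$ satisfies $a_k(x)\ge x^2/T$. Then

$$x^2\le\max\{Tg_k,\ (2T^2mg_k^2)^{2/3}\}\le2T^2BS,$$

so $p\le n/8$ provided that $A\ge8T\sqrt{2B}$. By maximality, $a_k(x)\le a_k(2x)<4x^2/T$. This gives $x^2\ge cTg_k$ and $x^3\ge cT^2mg_k^2$.

By (13), $2J^k_r\ge-G_{r,p}(u^k)-G_{r,p}(w^k)$. Combining (15) with Lemma 3.1, we obtain

$$\frac1M\sum_r\mathbb EJ^k_r\ge c\,g_k\min\{mx,\sqrt{mx}\}\ge c\min\{T^{1/2}mg_k^{3/2},\ T^{1/3}(mg_k^2)^{2/3}\}.$$

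Consequently,

$$\Phi\ge cT^{1/3}\sum_{k\text{ large}}q_k .\tag{16}$$

*Stage 3.* A single small iteration need not move any mass, so we use a discrete local time argument. Let $\psi(\xi)=\frac12(\sqrt{\xi^2+b^2}-\xi)$. This function is positive, decreasing, convex and 1-Lipschitz. It satisfies $\psi\le b/2$ on $[0,\infty)$ and $\psi''\ge c/b$ on $[-b,b]$.

Fix a central $r$ and write $G=G_{r,1}$. Since $G(\bar v)=0$, we have $0\le G(u^k)\le G(v^k)$. Together with (13), this gives

$$\psi(G(v^{k+1}))-\psi(G(v^k))+2J^k_r\ \ge\ \psi\big(G(u^k)+G(w^k)\big)-\psi(G(u^k)).$$

By convexity, the conditional mean of the right side is nonnegative for every $k$.

Now let $k$ be small, and suppose $G(u^k)\le b/2$. Subtract from the right side its linear part, which has conditional mean zero. The remainder is nonnegative, and it is at least $c\,a_k(1/M)^2/b$ when $G(w^k)\le-a_k(1/M)$. By Lemma 3.1, the conditional mean is at least

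$$\frac{c\,g_k^2m}{Mb}=cTMmg_k^2\ge cTq_k .$$

Sum over the window and over central $r$, and apply (15) with $p=1$. The terms in $\psi$ telescope, leaving

$$\frac b2+2\Phi\ge cT\sum_{k\text{ small}}q_k .\tag{17}$$

We have $b\le S$, and one of the sums in (16) and (17) is at least $S/4$. So $\Phi\ge QS$ when $T$ is large enough, and (12) applies. □

A wide iteration may disturb many blocks at once, so the flatness of the blocks does not help. Instead we use the fact that the disturbance must be removed if the last iterate is to be accurate.

**Lemma 3.3** *There are $B\ge1$ and $\tau\in(0,1/4]$, depending only on $C_0$, with the following property. Assume (11), and suppose that wide iterations contribute at least half of $S$. If*
$$t\le\tau,\qquad S\le\tau,\qquad\mathbb E\|v^{k_1+1}-\bar v\|^2\le\tau S,$$
*then $y_{k_1+1}\ge S$.*

**Proof.** Let $T\ge1$. For wide $k$ put $p_k=\lceil TM\sqrt{g_k}\rceil$, $x_k=p_k/M$ and $\nu_k=2mx_k$. Then $T\sqrt{g_k}\le x_k\le2T\sqrt{g_k}$. Recall that $q_k=mg_k^{3/2}$ and $g_k>BS$. With all sums taken over wide $k$, we get

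$$\sum\nu_k\le\frac{4T}B,\qquad\sum\nu_kg_k\ge TS,\qquad\sum\nu_kx_k\le8T^2\sqrt{\frac SB},\qquad\sum\nu_kx_k^2\le16T^3S .\tag{18}$$

We require $B\ge16T$. Since $g_k\le S^{2/3}$, a small $\tau$ ensures that all $x_k\le1/4$. In particular $M\ge4$.

Fix $r\in[M/4,3M/4]$. For wide $k$, let $E_k$ be the event in the second part of Lemma 3.1 for $G_{r,p_k}$. Let $F_k$ be the event that $E_k$ is the first of these events to occur. The $F_k$ are disjoint, and $\nu_k/32\le\mathbb P(F_k)\le\nu_k$.

Write $d^j=v^j-\bar v$. The definition of the algorithm gives

$$\sum_{j=k}^{k_1}(v^{j+1}-z^j)=d^{k_1+1}+\sum_{j=k+1}^{k_1}\gamma_jd^j-(u^k-\bar v)-\sum_{j=k}^{k_1}w^j .\tag{19}$$

For a vector $f$, let $f^*(r)$ be the largest average of $|f_s|$ over an interval of sites $(r-p,r+p]$. Then $|G_{r,p_k}(f)|\le2x_kf^*(r)$. The Hardy–Littlewood maximal inequality gives $M^{-1}\sum_rf^*(r)^2\le C\|f\|^2$. Put

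$$\Lambda_r=\sum_{j=k_0}^{k_1}J^j_r,\qquad H_r=(d^{k_1+1})^*(r)+\sum_{j=k_0+1}^{k_1}\gamma_j(d^j)^*(r).$$

Apply $G_{r,p_k}$ to (19), multiply by the indicator of $F_k$, take expectations and sum over wide $k$. By (13), the left side is at most $2\mathbb E\Lambda_r$. On the right side, the terms $w^j$ with $j>k$ have mean zero, and $u^k$ is determined before batch $k$. Treating the terms bounded by $H_r$ with the Cauchy–Schwarz inequality, we find

$$2\mathbb E\Lambda_r\ge\frac1{64}\sum\nu_kg_k-2\Big(\sum\nu_kx_k^2\Big)^{1/2}(\mathbb EH_r^2)^{1/2}-2\sum\nu_kx_k\,\mathbb E(u^k-\bar v)^*(r).$$

For $k_0<j\le k_1$ we have $u^j-\bar v=(1-\gamma_j)d^j$, so $\mathbb E\|d^j\|^2\le2C_0S$. Sum over the at least $M/4$ values of $r$, divide by $M$, and use (18) and the maximal inequality. This gives

$$2\Phi\ge S\Big[\frac T{256}-CT^{3/2}\big(\sqrt\tau+\tau\sqrt{C_0}\big)-CT^2\sqrt{C_0/B}\Big].$$

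Choose $T=1024Q$, and then $B$ large and $\tau$ small. We obtain $\Phi\ge QS$, and (12) applies. □

## 4 Arbitrary Stepsize Sequences

We first record the standard lower bound for all methods. Any estimator based on $K$ observations has, on some newsvendor instance, an error of at least

$$c\,\rho_*,\qquad\rho_*=\min\{M/K,\ K^{-2/3}\}.\tag{20}$$

To see this, divide the sites into $\ell=\min\{M,\lfloor K^{1/3}\rfloor\}$ nearly equal intervals. On the $i$-th interval set $\bar v_s=1/2-i/\ell+\omega_i\kappa$, where $\omega_i\in\{0,1\}$ and $\kappa=c\sqrt{\ell/K}\le1/\ell$. Changing one $\omega_i$ changes the law of the data by a Kullback–Leibler divergence of at most $CK\kappa^2/\ell\le C$. By Assouad's lemma (Tsybakov (2009), Theorem 2.12), every estimator of $\omega$ then has expected Hamming error at least $c\ell$ for some $\omega$. This gives (20).

**Theorem 4.1** *Let $K=mP$. Let $v^1\in V$ and $\gamma_1,\dots,\gamma_P\in[0,1]$ be deterministic; they may depend on $M$, $m$ and $K$. Then there is a newsvendor instance on which SPAR with batches of size $m$ satisfies*
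$$\mathbb E\|v^{P+1}-\bar v\|^2\ge c\rho .$$

**Proof.** Put $C_0=4+4C_*$. Take $B$ and $\tau$ from Lemma 3.3, and then $A$ from Lemma 3.2. Define the absolute constants

$$\delta=\min\{\tau,\ 1/(4A^2)\},\qquad\varepsilon=(\tau/3)^2 .$$

If $K$ is bounded by an absolute constant, or if $M\le\varepsilon^{-1/2}K^{1/3}$, then $\rho\le C\rho_*$ and (20) suffices. We may therefore assume that $K$ is large and $M>\varepsilon^{-1/2}K^{1/3}$. Then $\rho\ge K^{-2/3}$ and $M^2\varepsilon\rho\ge1$.

Let $R$ be the supremum of the final error over newsvendor instances. We assume $R<\delta\varepsilon\rho$ and derive a contradiction in three stages.

*Stage 1.* We show that a small final error forces small errors shortly before the end. Put $S_j=\sum_{k\ge j}q_k$ and $t_j=\sum_{k>j}\gamma_k$. Apply (8) with $f=u^j$ for $k=j,\dots,P$. For $k>j$, convexity gives

$$\|u^k-u^j\|^2\le\|v^k-u^j\|^2+\gamma_k\|\bar v-u^j\|^2 .$$

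Hence $\mathbb E\|v^{P+1}-u^j\|^2\le C_*S_j+t_j\,\mathbb E\|u^j-\bar v\|^2$. By the triangle inequality, on every newsvendor instance,

$$\mathbb E\|u^j-\bar v\|^2\le4R+4C_*S_j\qquad\text{whenever }t_j\le1/4 .\tag{21}$$

Next, suppose $S_j<\varepsilon\rho$. Divide the indices $k\ge j$ into three groups according to which entry attains the minimum in (5). By Hölder's inequality, the sums of $\gamma_k$ over these groups are at most

$$(Pm\varepsilon\rho/M)^{1/2},\qquad P^{1/3}(m^{1/2}\varepsilon\rho)^{2/3},\qquad P^{1/4}(m^{2/3}\varepsilon\rho)^{3/4}.$$

By (2), each is at most $\sqrt\varepsilon$. Thus

$$S_j<\varepsilon\rho\quad\Longrightarrow\quad\sum_{k\ge j}\gamma_k\le\tau .\tag{22}$$

If $S_1<\varepsilon\rho$, then (21) and (22) give $\|v^1-\bar v\|^2\le C\rho\le CK^{-1/2}$ for both $\bar v\equiv1/2$ and $\bar v\equiv-1/2$. This is impossible for large $K$.

Let $k_0$ be the greatest index with $S_{k_0}\ge\varepsilon\rho$, and take the window from $k_0$ to $k_1=P$. This window does not depend on the instance. It has $S\ge\varepsilon\rho$, $t\le\tau$ and $R<\delta S$. By (21), it satisfies (11) on every newsvendor instance.

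*Stage 2.* We show that $S\le\delta$. Otherwise $q_{k_0}\ge\delta/2$ for large $K$, and (5) gives $\gamma_{k_0}^2/m\ge(\delta/2)^{3/2}$. So $\gamma_{k_0}$ is bounded below, and $m$ is bounded above, by absolute constants.

Take $\bar v=0$. With probability at least $3^{-m}$, all sites of batch $k_0$ lie in $(M/4,3M/4]$. Fix such sites, and omit the index $k_0$.

If $\|\Pi_V(z)\|<1/2$, then $J_0=J_M=0$. Indeed, suppose $J_0>0$, and let $a$ be the last site at which $\Pi_V(z)$ equals 1. Then $1\le a<M/4$ and $J_a=0$. By (3), $\sum_{s\le a}(1-z_s)=-MJ_0<0$, although $z_s=v_s\le1$ at these sites. The argument for $J_M$ is symmetric. Thus $\Pi_V(z)$ either has norm at least $1/2$ or has the same average as $z$.

Compare the outcome in which all $\eta^i=1$ with the outcome in which all $\eta^i=-1$. Each has conditional probability $2^{-m}$, and the corresponding averages of $z$ differ by $2\gamma$. In one of the two outcomes, therefore, $\|\Pi_V(z)\|\ge\gamma/2$. It follows that $\mathbb E\|v^{k_0+1}\|^2\ge c$.

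On the other hand, $\mathbb E\|v^{k_0+1}\|^2\le C\rho$. This follows from (21) with $j=k_0+1$ if $k_0<P$, and from the bound on $R$ if $k_0=P$. The two estimates are incompatible for large $K$.

*Stage 3.* Let $n$ be the least multiple of 8 with $n\ge AM\sqrt S$. Since $M\sqrt S\ge1$, $A\ge8$ and $S\le\delta$, the width $h=n/M$ satisfies

$$A\sqrt S\le h\le2A\sqrt S\le1 .$$

Consider the staircase of this width. Either the narrow or the wide iterations contribute at least half of $S$. So Lemma 3.2 or Lemma 3.3 gives $y_{P+1}\ge S$. But (10) gives

$$y_{P+1}\le h\sqrt R<2A\sqrt\delta\,S\le S,$$

a contradiction. □

Theorems 2.2 and 4.1 together establish the rate (2). Averaging the iterates is a common remedy for noise in stochastic approximation. For the stepsizes of Theorem 2.2 it does not improve the rate, because the squared bias alone has order $\rho$.

**Theorem 4.2** *Let $m=1$, $\gamma_k=1/k$, $K\ge C$ and $M\ge CK^{1/3}$. There is a newsvendor instance such that*
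$$\Big\|\sum_{k=1}^K\pi_k\,\mathbb Ev^{k+1}-\bar v\Big\|^2\ge c\min\{M/K,\ K^{-1/2}\}$$
*for every probability vector $\pi$ with $\sum_{k\ge K/2}\pi_k\ge1/2$.*

**Proof.** For $k_1\in[K/2,K]$, take the window that starts at $k_0=\lceil0.9k_1\rceil$. It has $t\le1/9$ and $c\rho\le S\le C\rho$. By Theorem 2.2 and the assumption on $M$, condition (11) holds with an absolute constant $C_0$. Since $g_k\le3/K\le3\rho$, all its iterations are narrow for an absolute constant $B$.

A single staircase of width $h\le C\sqrt\rho$ therefore satisfies the hypothesis of Lemma 3.2 for all these windows. So $y_{k+1}\ge c\rho$ for $K/2\le k\le K$, while $y_{k+1}\ge0$ for every $k$. Hence $\sum_k\pi_ky_{k+1}\ge c\rho$. Dividing by $\|\varphi\|\le C\sqrt\rho$ completes the proof. □

## 5 Using the Projection Residuals

Long batches reduce the error, but they leave the model out of date between projections. There is a way to avoid both drawbacks. The bias of Section 3 accumulates because SPAR discards the residual $z^k-v^{k+1}$, which makes every movement of mass permanent. We can instead add the residual back at the next step.

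**SPAR with residuals (SPAR-Res)**

**Step 0** Fix $v^1\in V$, put $z^0=v^1$ and start with $k=1$.

**Step 1** Draw one observation $(s^k,\eta^k)$.

**Step 2** Form
$$z^k=v^k+\frac Mk(\eta^k-v^k_{s^k})\,e_{s^k}+\Big(1-\frac1k\Big)(z^{k-1}-v^k).$$

**Step 3** Put $v^{k+1}=\Pi_V(z^k)$, and repeat from Step 1 with $k+1$ in place of $k$.

Only the last term of Step 2 distinguishes this method from the one in Theorem 4.2. The device is a form of dual averaging (Nesterov (2009), Xiao (2010)). It requires one additional vector of storage, and the projection can be computed in $O(M)$ operations by pooling adjacent violators and clipping.

**Theorem 5.1** *Assume (1). For every $K\ge1$, SPAR-Res satisfies*
$$\mathbb E\|v^{K+1}-\bar v\|^2\le C_*\min\{M/K,\ K^{-2/3}\}.$$

**Proof.** Step 2 can be written as

$$kz^k=(k-1)z^{k-1}+v^k+M(\eta^k-v^k_{s^k})e_{s^k}.$$

Hence $z^K=\bar v+\zeta$, where $\zeta$ is the vector of Lemma 2.1 with $m=K$ and $f^i=v^i$. Put $d=v^{K+1}-\bar v$. The variational inequality for the projection gives $\|d\|^2\le\langle\zeta,d\rangle$, and so

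$$\|d\|^2\le2\langle\zeta,d\rangle-\|d\|^2 .$$

Lemma 2.1 with $u=\bar v$ and $\gamma=1$ gives the result. □

By (20), no estimator has a better worst-case order. A concave model can therefore be kept after every observation at no cost in the rate. For $M\ge\sqrt K$, the factor $K^{1/6}$ lost by SPAR comes from discarding the residuals.
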